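\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\Clin}{C_{\mathrm{lin}}}
\DeclareMathOperator{\red}{red}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Eq}{Eq}

\begin{document}

\title{The Linear MDS-TPIR Capacity beyond GRS Codes: Exact Values, Irrationality and Undecidability\\ for Two Files and Two Colluding Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
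We study private information retrieval from MDS coded storage with colluding servers (MDS-TPIR). Two files are stored on $N$ servers with a given scalar linear $[N,K]$ MDS code, $2\le K\le N-2$, and any two servers may collude. Sun, Tao, Xu and Zhang achieved the rate $\frac{N^2-N}{N^2+KN-2K}$ for generalized Reed-Solomon (GRS) codes and asked how well one can do for other MDS codes.

We treat this question for the linear capacity, that is, for schemes that are linear over the field of the code and have vanishing error probability. Our results are the following.
\begin{itemize}
\item The linear capacity is at most $\frac{N^2-N}{N^2+KN-2K}$, with equality if and only if the code is a (possibly doubly extended) GRS code.
\item For $N\ge6$ and $K\in\{3,N-3\}$, we give a better scheme for every MDS code. It achieves the linear capacity whenever no six of the plane points defined by the code or its dual lie on a conic.
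\item In every characteristic, there is an MDS code whose linear capacity is irrational.
\item No algorithm decides whether the linear capacity of a given MDS code is at least a given rational number.
\end{itemize}
The last two results come from one construction, which encodes an arbitrary finite system of polynomial matrix equations in the linear capacity of a long MDS code of rate $1/2$.
\end{abstract}

\section{Introduction}

A {\it private information retrieval} (PIR) scheme lets a user download one of $M$ files from $N$ servers while hiding which file is wanted. In {\it MDS-TPIR}, every file is encoded separately with an $[N,K]$ MDS code, and privacy must hold against any $T$ servers. The rate is the file size divided by the download, and the capacity is the supremum of the achievable rates.

The capacity is known when $K=1$~\cite{SJ-TPIR} and when $T=1$~\cite{BU}. Freij-Hollanti et al.~\cite{FGHK} gave a scheme for GRS codes and conjectured a formula in $M,N,T,K$ for the general case. Sun and Jafar~\cite{SJ} refuted it at $(M,N,T,K)=(2,4,2,2)$, where they showed that the best linear scheme for their code has rate $3/5$. They also settled the case $M=2$, $K=N-1$. The conjectured formula remains valid for linear schemes of full support-rank~\cite{HFLH}, and this restricted capacity was recently extended to unresponsive and Byzantine servers~\cite{SZ}.

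The work closest to ours is the disguise-and-squeeze scheme of Sun, Tao, Xu and Zhang~\cite{STXZ}. Its rates for $M=T=2$ are all values of the function
\begin{equation}\label{eq:R}
R(\gamma)=\left(1+\frac KN+\frac{(N-K)\gamma}{N(N-1)}\right)^{-1}.
\end{equation}
They achieved $R(1)=\frac{N^2-N}{N^2+KN-2K}$ for GRS codes and proved it optimal among linear schemes when $K=2$. For an arbitrary MDS code they achieved $R(N-K-1)$ if $N\le2K$, and $R(K)$ otherwise. Their first open problem asks how to obtain the largest redundancy among the undesired symbols for an arbitrary non-GRS code. Behind it lies the question of how the capacity depends on the storage code, and whether it can be read off from a generator matrix at all. We are not aware of an earlier determination of the linear capacity for any non-GRS code with $M=T=2$.

In this paper we fix $M=T=2$ and $2\le K\le N-2$, and study the linear capacity $\Clin(\cC)$ of a given scalar linear MDS code $\cC$. The results and the plan of the paper are as follows.
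\begin{itemize}
\item We attach an index $\gamma(\cC)$ to the code (Section~\ref{sec:pre}). We prove $\Clin(\cC)\le R(\gamma(\cC))$ and give a sufficient condition for equality (Section~\ref{sec:index}).
\item We prove $\Clin(\cC)\le R(1)$, with equality exactly for GRS codes (Subsection~\ref{sub:grs}).
\item For $N\ge 6$ and $K\in\{3,N-3\}$, we achieve $R(2-\frac1{N-4})$ for every MDS code, and prove that this is the linear capacity when no six points lie on a conic (Subsection~\ref{sub:three}).
\item We show that minimizing the total normalized rank of any finite list of matrix polynomials reduces to finding $\Clin(\cC)$ for an MDS code of rate $1/2$ (Section~\ref{sec:univ}). This is our main theorem.
\item We deduce that $\Clin(\cC)$ can be irrational and that comparing it with a rational number is undecidable (Section~\ref{sec:cons}). Hence the problem of~\cite{STXZ} has no exact algorithmic solution for general MDS codes.
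\end{itemize}

Undecidability is known for network coding~\cite{Li} and for almost multilinear matroids~\cite{KY}. From K\"uhne and Yashfe~\cite{KY} we borrow the idea of combining approximate von Staudt constructions with Kharlampovich's group. In those problems the network or the matroid can be designed freely. Here the collusion pattern is fixed and the matroid of the code is uniform, so the whole computation has to be carried by the entries of an MDS matrix. Irrational normalized ranks over finite fields also appear in~\cite{GS}; our example is different and self-contained. We make no claim about nonlinear schemes.

\section{Preliminaries}\label{sec:pre}

We write $[n]=\{1,\dots,n\}$, and $\F$ denotes the algebraic closure of $\F_q$. GRS codes may use the evaluation point $\infty$.

\subsection{Problem setting}

Let $\cC$ be a linear $[N,K]$ MDS code over $\F_q$, $2\le K\le N-2$, whose generator matrix has columns $\mathbf g_1,\dots,\mathbf g_N$. Put $\cD=\cC^\perp$. The files $W_1,W_2\in\F_q^{(L/K)\times K}$ are independent and uniform, and server $n$ stores $W_{mn}=W_m\mathbf g_n$ for $m\in[2]$.

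In a {\it linear scheme}, a user who wants $W_\theta$ sends to server $n$ two random matrices $Q_{1n},Q_{2n}$ over $\F_q$, chosen independently of the files. The answer is $Q_{1n}W_{1n}+Q_{2n}W_{2n}$. Privacy requires that the joint distribution of the queries to any two servers does not depend on $\theta$. The scheme {\it fails} when the queries and answers do not determine $W_\theta$. Its rate is $L$ divided by the expected number of downloaded symbols. As in~\cite{SJ}, the {\it linear capacity} $\Clin(\cC)$ is the supremum of the rates achievable with arbitrarily small failure probability, where $L$ is unrestricted. By grouping symbols, a scheme that is linear over a finite extension of $\F_q$ becomes a linear scheme over $\F_q$.

\subsection{Arrangements and the index of a code}

For two subspaces of a finite-dimensional space, let
\[
\delta(U,U')=\dim(U+U')-\tfrac12(\dim U+\dim U').
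\]
This is half of the usual subspace distance, so it is a metric. The distance between the graphs of two matrices is the rank of their difference.

An {\it arrangement} is a tuple $\cU=(U_1,\dots,U_n)$ of subspaces of a finite-dimensional $\F$-space $E$. Let $d(\cU)$ be their average dimension and $e(\cU)$ their average pairwise distance. For a linear code $\Gamma$ of length $n$, let $\red_\Gamma(\cU)$ be the dimension of the space of tuples $(u_1,\dots,u_n)$, $u_j\in U_j$, that satisfy the parity checks of $\Gamma$. The {\it cost} of $\cU$ is
\[
c_\Gamma(\cU)=d(\cU)\dim\Gamma-\red_\Gamma(\cU).
\]
Rescaling the coordinates of $\Gamma$ does not change it.

If server $n$ projects its share of a file along $U_n$, the resulting symbols span a space of dimension
\begin{equation}\label{eq:I}
I(\cU)=\dim\sum_{n}U_n\otimes\mathbf g_n=Nd(\cU)-\red_\cD(\cU)=Kd(\cU)+c_\cD(\cU).
\end{equation}
Thus $\red_\cD$ counts the redundant symbols in the sense of~\cite{STXZ}.

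\begin{definition}
The index of $\cC$ is $\gamma(\cC)=\inf c_\cD(\cU)/e(\cU)$, taken over all arrangements of length $N$ with $e(\cU)>0$.
\end{definition}

Averaging over information sets gives $I(\cU)\ge Kd(\cU)$. An arrangement with only one nonzero subspace has ratio $N-K$. Hence $0\le\gamma(\cC)\le N-K$.

Let $\cU^\perp$ be the arrangement of annihilators in $E^*$. It has the same distances as $\cU$, and $\red_\cC(\cU^\perp)=K\dim E-I(\cU)$. Therefore
\begin{equation}\label{eq:dual}
c_\cC(\cU^\perp)=c_\cD(\cU),\qquad \gamma(\cC)=\gamma(\cD).
\end{equation}

In this language, the undesired queries of~\cite{STXZ} for $T=2$ consist of a subspace common to all servers and copies of an arrangement of $N$ distinct lines in a plane. For a GRS code with evaluation points $\alpha_n$, the lines spanned by $(1,\alpha_n)$ have $I=K+1$ and cost $1$. For other codes we will need arrangements of higher dimension.

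\section{From the index to the capacity}\label{sec:index}

\subsection{The scheme}

We run the scheme of~\cite{STXZ} with a general arrangement in place of the lines.

\begin{definition}
An arrangement of $N$ subspaces of dimension $d\ge1$ in a space of dimension $2d$ is balanced if
\begin{enumerate}
\item $e(\cU)\ge d\max\{K,N-K\}/(N-1)$, and
\item there is a nonempty multiset of $K$-subsets of $[N]$, called blocks, that covers all servers equally often and in which the number of blocks containing $n$ but not $m$ is proportional to $\delta(U_n,U_m)$.
\end{enumerate}
\end{definition}

Pairwise complementary subspaces form a balanced arrangement, with all $K$-subsets as blocks.

Let $\cU$ be balanced. After repeating the blocks, the proportionality factor is a positive integer $a$. Suppose there are $b$ blocks, and put $L=Kb$ and $d'=L/N$. Counting gives $a\,e(\cU)=d'(N-K)/(N-1)$, so the first condition yields $ad\le\min\{d',b-d'\}$. We work over a large finite extension of $\F_q$ over which $\cU$ is defined.

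\subsubsection{The disguising phase}
Index the coordinates of a $b$-dimensional space by the blocks. Let $V_n$ be spanned by the unit vectors of the blocks containing $n$. Each unit vector reaches $K$ servers, so projecting along the $V_n$ determines a whole file.

Let $U_n'$ be the direct sum of $a$ copies of $U_n$ and a common subspace of dimension $d'-ad$. This arrangement fits in dimension $d'+ad\le b$. We have $\dim U_n'=\dim V_n$ and $\delta(U_n',U_m')=\delta(V_n,V_m)$. Hence the pairs $(U_n',U_m')$ and $(V_n,V_m)$ lie in the same orbit of $\mathrm{GL}_b$.

The user applies two independent uniform elements of $\mathrm{GL}_b$, one to $(V_n)$ for the desired file and one to $(U_n')$ for the undesired file, and sends each subspace in reduced row echelon form. The view of any two servers is then independent of $\theta$.

\subsubsection{The squeezing phase}
By~\eqref{eq:I}, the undesired symbols span a space of dimension $I=Kd'+a\,c_\cD(\cU)$. Choose a basis of it among the symbols of the individual servers, and let $I_n$ be the number taken from server $n$. These numbers can be fixed in advance.

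Server $n$ multiplies its $d'$ symbols of each file by a public uniformly random square matrix. It returns the first $I_n$ symbols of each file and the $d'-I_n$ pairwise sums of the others. By the Schwartz-Zippel lemma, with probability tending to one as the extension field grows, all these matrices are invertible and the $I$ directly returned undesired symbols form a basis. The user then cancels the interference and recovers the desired file. The download is $L+I$, which proves the following theorem.

\begin{theorem}\label{thm:ach}
If $\cU$ is balanced, then $\Clin(\cC)\ge R\big(c_\cD(\cU)/e(\cU)\big)$.
\end{theorem}

\subsection{The converse bound}

The next argument extends the converses for $K=2$ in~\cite{SJ,STXZ}.

\begin{theorem}\label{thm:conv}
For every MDS code, $\Clin(\cC)\le R(\gamma(\cC))$. Equality holds if the infimum defining $\gamma(\cC)$ is approached by balanced arrangements.
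\end{theorem}

\begin{IEEEproof}
Consider a scheme with failure probability at most $\epsilon$, and put $L'=(1-\epsilon)L$. Let $\cU$ and $\cV$ be the random arrangements of the row spaces of $Q_{21},\dots,Q_{2N}$ when $\theta=1$ and $\theta=2$, respectively. By privacy, $d$ and $e$ have the same expectations $\bar d$ and $\bar e$ for both.

When $W_2$ is recovered, $I(\cV)=L$. We always have $I(\cV)\le Nd(\cV)$. Moreover, modulo $V_n\otimes\F^K$, server $m$ contributes at most $\dim(V_n+V_m)-\dim V_n$ dimensions. Averaging over $n$ gives $I(\cV)\le Kd(\cV)+(N-1)e(\cV)$. Thus $N\bar d\ge L'$ and $K\bar d+(N-1)\bar e\ge L'$. With $\gamma=\gamma(\cC)$, we obtain
\[
\mathbb E\,I(\cU)\ge K\bar d+\gamma\bar e
=\Big(1-\frac{\gamma}{N-1}\Big)K\bar d+\frac{\gamma}{N-1}\big(K\bar d+(N-1)\bar e\big)
\ge L'\Big(\frac KN+\frac{(N-K)\gamma}{N(N-1)}\Big).
\]
For $\theta=1$, project the span of the downloaded linear forms onto the coordinates of $W_2$. The image has dimension $I(\cU)$, and the kernel has dimension $L$ when $W_1$ is recovered. So the expected download is at least $L'+\mathbb E\,I(\cU)\ge L'/R(\gamma)$. The last assertion follows from Theorem~\ref{thm:ach}.
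\end{IEEEproof}

\section{Exact values of the linear capacity}\label{sec:exact}

\begin{example}
Let $(N,K)=(6,3)$. In Subsection~\ref{sub:three} we construct, for every MDS code, six pairwise complementary planes in $\F^4$ with cost $3$. Take all $20$ triples as blocks, so that $L=60$, $d'=10$ and $a=3$. Then $I=39$ and the rate is $20/33$, compared with $10/17$ in~\cite{STXZ}. The results below show that a $[6,3]$ MDS code has linear capacity $5/8$ if it is GRS and $20/33$ otherwise. The hexacode over $\F_4$ is of the second kind.
\end{example}

\subsection{Preparations}

Up to rescaling coordinates, a $[4,2]$ MDS code is $\Gamma_\lambda=\{(u,v,u+v,u+\lambda v)\}$ for a unique $\lambda$, its {\it cross-ratio}.

\begin{lemma}\label{lem:four}
For distinct cross-ratios $\lambda_1,\dots,\lambda_m$ and any arrangement $\cU$ of length four, $\sum_{i=1}^m c_{\Gamma_{\lambda_i}}(\cU)\ge(2m-1)\,e(\cU)$.
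\end{lemma}

\begin{IEEEproof}
Write $\iota_{jk}=\dim(U_j\cap U_k)$. Let $X_i$ be the space of $(u,v)\in U_1\times U_2$ with $u+v\in U_3$ and $u+\lambda_iv\in U_4$. Projecting to $u$ shows that $\dim\sum_iX_i\le\dim U_1+\iota_{23}$.

Let $\mathcal N_m$ be the space of tuples $x_i=(u_i,v_i)\in X_i$, $i\in[m]$, with sum zero. On $\mathcal N_m$ we have $\sum\lambda_iv_i\in U_2\cap U_4$. If this vector vanishes, then $\sum\lambda_iu_i\in U_1\cap U_3$. On the subspace where both vanish, the map $(x_i)\mapsto((\lambda_i-\lambda_m)x_i)_{i<m}$ is an injection into $\mathcal N_{m-1}$. Since $\mathcal N_1=0$, we get
\[
\sum_i\dim X_i\le\dim U_1+\iota_{23}+(m-1)(\iota_{24}+\iota_{13}).
\]
Distinct cross-ratios remain distinct when the coordinates are permuted, so we may average over all permutations. The average of $\iota_{jk}$ is $d(\cU)-e(\cU)$. Hence $\sum_i\dim X_i\le2m\,d(\cU)-(2m-1)e(\cU)$.
\end{IEEEproof}

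Let $S,A\subseteq[N]$ be disjoint, with $|S|=4$ and $|A|=N-K-2$. Shortening $\cD$ at $A$ and restricting to $S$ gives a $[4,2]$ MDS code; call its cross-ratio $\lambda(S,A)$. Let $\kappa_S$ be the largest probability with which $\lambda(S,A)$ takes a single value, when $A$ is uniform.

\begin{lemma}\label{lem:minor}
For every arrangement, $c_\cD(\cU)\ge\mathbb E_S\big[(2-\kappa_S)\,e(\cU_S)\big]$, where $S$ is uniform and $\cU_S=(U_n)_{n\in S}$.
\end{lemma}

\begin{IEEEproof}
A codeword of $\cD$ that vanishes on $A$ is determined by its restriction to $S$. Hence
\[
\red_\cD(\cU)\le\sum_{n\in A}\dim U_n+\red_{\Gamma_{\lambda(S,A)}}(\cU_S),
\]
and averaging gives $c_\cD(\cU)\ge\mathbb E_{S,A}\,c_{\Gamma_{\lambda(S,A)}}(\cU_S)$. Fix $S$. For $0<y<\kappa_S$, apply Lemma~\ref{lem:four} to the $m(y)$ values of probability greater than $y$. Integrating over $y$ finishes the proof, since $\int m(y)\,dy=1$.
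\end{IEEEproof}

Let $[\Id\ P]$ generate an MDS code. If the matrix $(1/P_{ij})$ has rank two, then $P$ is a generalized, possibly extended, Cauchy matrix and the code is GRS~\cite{RS}. In particular, MDS codes of dimension or redundancy two are GRS.

\begin{lemma}\label{lem:cauchy}
Let $K,N-K\ge3$. Fix an information set $\{1,2\}\cup A$ of $\cD$ and a coordinate $j_0$ outside it. Suppose that $\lambda(S,A)=\lambda(S,(A\setminus\{i\})\cup\{j_0\})$ for all $i\in A$ and all $4$-sets $S\supseteq\{1,2\}$ disjoint from $A\cup\{j_0\}$. Then $\cD$ is GRS.
\end{lemma}

\begin{IEEEproof}
Take the systematic generator matrix $[\Id\ P]$ of $\cD$, and rescale so that column $j_0$ is all ones. The first shortened code is spanned by rows $1$ and $2$. The second is spanned by the same rows with row $i$ subtracted. Equality of the cross-ratios therefore says that
\[
\frac{(P_{1j}-P_{ij})P_{2j}}{(P_{2j}-P_{ij})P_{1j}}=\frac{1/P_{ij}-1/P_{1j}}{1/P_{ij}-1/P_{2j}}
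\]
has the same value $z_i$ for all $j\ne j_0$. The MDS property gives $P_{1j}\ne P_{2j}$, so $z_i\ne1$. Thus $(1-z_i)/P_{ij}=1/P_{1j}-z_i/P_{2j}$ for all $j$, including $j_0$, and $(1/P_{ij})$ has rank two.
\end{IEEEproof}

\subsection{GRS codes are the only optimal codes}\label{sub:grs}

\begin{theorem}\label{thm:grs}
For every linear $[N,K]$ MDS code with $2\le K\le N-2$, we have $\Clin(\cC)\le\frac{N^2-N}{N^2+KN-2K}$. Equality holds if and only if $\cC$ is GRS.
\end{theorem}

\begin{IEEEproof}
Lemma~\ref{lem:minor} gives $\gamma(\cC)\ge1$, and the bound follows from Theorem~\ref{thm:conv}. A GRS code attains it with the lines of~\cite{STXZ}. If $\cC$ is not GRS, then neither is $\cD$. By Lemma~\ref{lem:cauchy}, every pair of servers then lies in some $S$ with $\kappa_S<1$. So in Lemma~\ref{lem:minor}, every distance $\delta(U_n,U_m)$ has a strictly larger coefficient than it has in $e(\cU)$. These coefficients do not depend on $\cU$, and hence $\gamma(\cC)>1$.
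\end{IEEEproof}

\subsection{Dimension or redundancy three}\label{sub:three}

When $K\in\{3,N-3\}$, the code $\cC$ or its dual has dimension three. The columns of its generator matrix are $N$ points of the projective plane. If six of them generate a GRS code, they lie on a conic.

\begin{theorem}\label{thm:three}
Let $N\ge6$ and $K\in\{3,N-3\}$. Every linear $[N,K]$ MDS code satisfies
\[
\Clin(\cC)\ge R\Big(2-\frac1{N-4}\Big)=\frac{N(N-1)(N-4)}{(N+K)(N-1)(N-4)+(N-K)(2N-9)}.
\]
Equality holds if no six of the $N$ points lie on a conic.
\end{theorem}

\begin{IEEEproof}
We construct pairwise complementary subspaces with ratio at most $2-\frac1{N-4}$, and then bound the index from below. By~\eqref{eq:dual}, both tasks reduce to the case $\dim\cD=3$.

Let $\mathbf y_n\in\F^3$ be the columns of a generator matrix of $\cD$, so that $\sum_n\mathbf g_n\otimes\mathbf y_n=0$. Put
\[
E=(\F^{N-3}\otimes\F^3)/\langle\mathbf g_n\otimes\mathbf y_n:n\in[N]\rangle,
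\]
and let $U_n$ be the image of $\F^{N-3}\otimes\mathbf y_n$. Then $\dim E\ge3(N-3)-(N-1)=2(N-4)$ and $\dim U_n\le N-4$. The quotient $E/(U_n+U_m)$ is $\F^{N-3}$ modulo the vectors $\mathbf g_j$ with $j\ne n,m$, and so it is zero. Hence the $U_n$ are pairwise complementary of dimension $N-4$.

For $v\in\F^{N-3}$, the tuple $(v\otimes\mathbf y_n)_n$ satisfies the parity checks of $\cD$. Its $n$-th entry vanishes in $E$ only if $v\in\langle\mathbf g_n\rangle$, so the tuple is nonzero for $v\ne0$. Therefore $c_\cD(\cU)\le3(N-4)-(N-3)=2N-9$, and Theorem~\ref{thm:ach} applies.

Now assume that no six points lie on a conic. If $\lambda(S,\{i\})=\lambda(S,\{j\})$ with $i\ne j$, then Lemma~\ref{lem:cauchy} shows that the restriction of $\cD$ to $S\cup\{i,j\}$ is GRS, a contradiction. Thus $\kappa_S=1/(N-4)$ for all $S$, and Lemma~\ref{lem:minor} gives $\gamma(\cC)\ge2-\frac1{N-4}$.
\end{IEEEproof}

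For fixed $N$ and growing $q$, almost all codes satisfy the conic condition. So Theorem~\ref{thm:three} gives both the typical and the worst-case linear capacity for these parameters.

\section{Encoding matrix equations in an MDS code}\label{sec:univ}

Let $p$ be a prime, and let $f_1,\dots,f_r$ be nonconstant polynomials over $\F_p$ in noncommuting variables. Define
\begin{equation}\label{eq:rho}
\rho=\inf_{d\ge1}\ \inf_{Y}\ \frac1d\sum_{j=1}^r\rank f_j(Y)\in[0,r],
\end{equation}
where $Y$ ranges over tuples of $d\times d$ matrices over $\F=\overline{\F}_p$.

\begin{theorem}\label{thm:univ}
There is an algorithm that, given $p$ and $f_1,\dots,f_r$, outputs a linear $[N,N/2]$ MDS code $\cC$ over a finite field of characteristic $p$ and positive rational numbers $A,B$ such that
\[
\Clin(\cC)=\frac1{A+B\rho}.
\]
\end{theorem}

The proof has three ingredients. First, small non-MDS codes, called tests, measure the ranks of matrix polynomials. Second, any test can be attached to a Reed-Solomon code so that the result is MDS and its cheap arrangements are close to values of a rational curve. Third, further tests force this curve to take equal values at many points, which allows one subspace to be used many times.

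\subsection{Tests}

A {\it test} is a linear code $\Gamma$, of length $|\Gamma|$, whose coordinates carry labels, possibly repeated. It is applied to a family $(U_x)$ of subspaces {\it of equal dimension} by giving each coordinate the subspace of its label. Two families are {\it equivalent} if they differ by isomorphisms, changes of the ambient space, and adding or removing a common direct summand. The following properties are immediate from the definition of the cost.
\begin{itemize}
\item Costs are nonnegative and additive under direct sums of tests.
\item Equivalent families have the same costs and distances.
\item If $\delta(U_x,U_x')\le\epsilon$ for all $x$, then
\begin{equation}\label{eq:lip}
|c_\Gamma(\cU)-c_\Gamma(\cU')|\le4|\Gamma|\epsilon,
\end{equation}
because the dimension changes by at most $2\epsilon$ and $\red_\Gamma$ by at most $2\epsilon$ per coordinate.
\end{itemize}
The repetition code of length two has cost $\delta(U_x,U_y)$. The direct sum of the repetition code and the single parity check code on all labels has cost $w=\dim\sum_x U_x-\dim\bigcap_x U_x$; we call it the {\it width test}.

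A family $(U_\infty,U_0,\dots,U_m)$ in $\F^d\oplus\F^d$ is {\it framed} if $U_\infty=0\oplus\F^d$ and every other $U_i$ is the graph of a matrix $Y_i$, with $Y_0=0$ and $Y_1=\Id$. The next lemma is a quantitative von Staudt construction.

\begin{lemma}\label{lem:test}
Let $f_1,\dots,f_r$ be nonconstant polynomials over $\F$ in $Y_2,\dots,Y_m$. Let $\mathcal P$ be a set of pairs of labels that contains $\{0,1\}$ and all $\{i,\infty\}$. There are a test $\Gamma$ and an integer $a\ge1$ with the following properties.
\begin{enumerate}
\item A framed family has cost $ad+\sum_j\rank f_j(Y)$.
\item Let $\cU$ be any family, with average distance $e$ over $\mathcal P$. There are $\eta\ge0$ and a framed family, each of whose subspaces is within distance $4\eta$ of the corresponding subspace of a family equivalent to $\cU$, such that
\[
e\le d\le e+\eta,\qquad c_\Gamma(\cU)\ge ae+\eta+\sum_j\rank f_j(Y).
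\]
\end{enumerate}
The numbers $a$ and $|\Gamma|$ depend only on $m$, $\mathcal P$ and a list of monomials allowed in each $f_j$.
\end{lemma}

\begin{IEEEproof}
We describe a test by linear equations in unknown vectors, each restricted to a labelled subspace. Represent $v\in\F^d$ by $u=(v,0)\in U_0$. To multiply it by $Y_i$, introduce $u'\in U_0$, $y\in U_\infty$, $z\in U_i$ and $z'\in U_1$, with the equations $u+y=z$ and $u'+y=z'$. In a framed family these have a unique solution, and $u'=(Y_iv,0)$.

For one polynomial $f$, start from an unknown $v$, compute all allowed monomials with $\nu\ge1$ multiplications, and impose $f(Y)v=0$. There are $4\nu+1$ unknowns and $2\nu+1$ independent equations, and the solution space is $\ker f(Y)$. The cost is thus $(2\nu-1)d+\rank f(Y)$. Summing over the $f_j$ gives a test $\Gamma_1$ with framed cost $a_1d+\sum_j\rank f_j(Y)$, where $a_1\ge1$. Let $\Gamma$ consist of $\Gamma_1$ and $W=|\mathcal P|(16|\Gamma_1|+1)$ width tests, and put $a=a_1+2W$. The first property follows.

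For the second, remove the common intersection and let the subspaces span the ambient space, which then has dimension $w$. Let $d_0$ be their dimension. All distances are at most $\min\{d_0,w-d_0\}\le w/2$. Let $e^*$ be the smallest distance over $\mathcal P$, and put $\eta=w-2e^*$ and $d=\max\{d_0,w-d_0\}$. Then
\[
w\ge2e+\eta/|\mathcal P|,\qquad e\le d\le e^*+\eta\le e+\eta.
\]
By enlarging the ambient space or adding a common summand, we obtain $d$-dimensional subspaces of a $2d$-dimensional space. Move each $U_i$ by at most $\eta$ to make it complementary to $U_\infty$. It is now the graph of a matrix $Y_i$, and $\rank(Y_1-Y_0)\ge d-3\eta$. Move $U_1$ by at most $3\eta$ more to make $Y_1-Y_0$ invertible. After a change of coordinates the family is framed. By~\eqref{eq:lip},
\[
c_\Gamma(\cU)\ge a_1d+\sum_j\rank f_j(Y)-16|\Gamma_1|\eta+Ww\ge ae+\eta+\sum_j\rank f_j(Y).
\]
\end{IEEEproof}

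\subsection{Rational curves}

A {\it curve} is an $\F(x)$-subspace $\cA$ of $E\otimes\F(x)$. Its value at $y\in\F$ is $\cA(y)=\{u(y):u\in\cA\cap E[x]\}$, a subspace of $E$ of dimension $\dim\cA$. For a test labelled by points of $\F$, we write $c_\Gamma(\cA)$ for the cost of these values.

We use the standard theory of polynomial bases~\cite{Forney}. Every submodule of $E[x]$ has a {\it reduced basis} $(u_i)$, that is, one with $\deg\sum_i\phi_iu_i=\max_i(\deg\phi_i+\deg u_i)$ for all polynomials $\phi_i$. The degree $\deg\cA$ is the sum of the degrees in a reduced basis of $\cA\cap E[x]$. Hence the polynomial vectors of degree less than $J$ in $\cA$ form a space $\cA_{<J}$ with
\begin{equation}\label{eq:rr}
\dim_\F\cA_{<J}\ge J\dim\cA-\deg\cA.
\end{equation}
For large $J$ equality holds, and these vectors take arbitrary values in $\cA(y)$ at finitely many given points $y$.

For two curves and a finite set of points $y$, we have $\delta(\cA(y),\cB(y))\le\delta(\cA,\cB)$ and
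\begin{equation}\label{eq:bez}
\sum_y\big[\delta(\cA,\cB)-\delta(\cA(y),\cB(y))\big]\le\deg\cA+\deg\cB-\deg(\cA\cap\cB)-\deg(\cA+\cB).
\end{equation}
Indeed, the summand is the codimension of $\cA(y)+\cB(y)$ in $(\cA+\cB)(y)$, and for large $J$ the right side is the codimension of $\cA_{<J}+\cB_{<J}$ in $(\cA+\cB)_{<J}$. In particular, the degree is submodular.

\begin{lemma}\label{lem:mds}
Let $\Gamma$ be a test of length $\sigma$ labelled by a set $\Sigma$ of $\sigma$ distinct points of $\F$. Let $\alpha_1,\dots,\alpha_N$ be distinct points outside $\Sigma$, where $N\ge32\sigma$ is even. One can construct an $[N,N/2]$ MDS code $\cD$ such that the following hold.
\begin{enumerate}
\item If $U_n=\cA(\alpha_n)$ for a curve $\cA$, then $c_\cD(\cU)\le\deg\cA+c_\Gamma(\cA)$.
\item For every arrangement $\cU$ there is a curve $\cA$ with
\[
c_\cD(\cU)\ge\deg\cA+c_\Gamma(\cA)+\tfrac12\sum_n\delta(U_n,\cA(\alpha_n)).
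\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Put $g=\sigma-\dim\Gamma$ and $J=N/2+g\le N$. For nonzero multipliers $v_y$, let
\[
\cD=\big\{(\phi(\alpha_n))_{n\in[N]}:\ \deg\phi<J,\ (v_y\phi(y))_{y\in\Sigma}\in\Gamma\big\}.
\]
Its dimension is at least $N/2$. A polynomial of degree less than $J$ that vanishes at $N/2$ chosen points $\alpha_n$ is a fixed polynomial times one of degree less than $g$. The condition on $\Sigma$ is then a $g\times g$ linear system. By the Cauchy-Binet formula its determinant is a nonzero polynomial in the $v_y$, since all maximal Vandermonde minors are nonzero. Choose the $v_y$ so that none of these determinants vanishes. Then $\cD$ is an $[N,N/2]$ MDS code.

On $\cA_{<J}$, the condition on $\Sigma$ imposes at most
\begin{equation}\label{eq:cond}
\sigma\dim\cA-\red_\Gamma(\cA)=g\dim\cA+c_\Gamma(\cA)
\end{equation}
independent constraints. Together with~\eqref{eq:rr}, this proves the first claim.

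For the second, take a reduced basis $(u_i)$, with degrees $a_i$, of the module $\{u\in E[x]:u(\alpha_n)\in U_n\text{ for all }n\}$. Let $\cB$ be the curve spanned by the $u_i$ with $i$ in a set $X$. Counting in two ways the vectors of the module that lie in $\cB$, up to a large degree, gives
\[
\sum_{i\in X}a_i=\deg\cB+\sum_n\big[\,|X|-\dim(U_n\cap\cB(\alpha_n))\big].
\]
Writing $S(\cB)=\sum_n\delta(U_n,\cB(\alpha_n))$, this becomes
\begin{equation}\label{eq:two}
\deg\cB+S(\cB)=\frac N2d(\cU)-\sum_{i\in X}\Big(\frac N2-a_i\Big).
\end{equation}

Let $\cA^-$ be spanned by the $u_i$ with $a_i\le J-\sigma$, and $\cA^+$ by those with $a_i<J$. Put $m=\dim\cA^+-\dim\cA^-$. At a point $y\in\Sigma$, the basis vectors in $\cA^-$ span $\cA^-(y)$, because the module contains $\prod_n(x-\alpha_n)E[x]$. Their combinations of degree less than $J$ therefore take arbitrary values in $\bigoplus_{y\in\Sigma}\cA^-(y)$, and the count~\eqref{eq:cond} is exact for them. The other $m$ basis vectors contribute at most $\sigma m$ dimensions in degree less than $J$. Hence
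\[
\red_\cD(\cU)\le\sum_{a_i\le J-\sigma}\Big(\frac N2-a_i\Big)-c_\Gamma(\cA^-)+\sigma m.
\]
Passing from $\cA^-$ to $\cA^+$ increases~\eqref{eq:two} by at most $\sigma m$, and increases $c_\Gamma$ by at most $2\sigma m$ by~\eqref{eq:lip}. So both choices $\cA\in\{\cA^-,\cA^+\}$ satisfy
\[
c_\cD(\cU)\ge\deg\cA+S(\cA)+c_\Gamma(\cA)-4\sigma m.
\]
The triangle inequality gives $S(\cA^-)+S(\cA^+)\ge Nm/2$. One of the two curves thus has $S(\cA)/2\ge Nm/8\ge4\sigma m$, and it satisfies the claim.
\end{IEEEproof}

Next let $k\ge2$ be prime to $p$, let $\zeta$ be a primitive $k$-th root of unity, and put $t=\lceil\log_2k\rceil$ and $\zeta_i=\zeta^{2^i}$ for $0\le i<t$. For each $i$, choose $G$ distinct points $y$ and form the repetition test on $(y,\zeta_iy)$. Let $\Eq(\cA)$ be the total cost of these $tG$ tests.

\begin{lemma}\label{lem:copy}
For every curve $\cA$ there is a curve of the form $\cB(x)=\cB_0(x^k)$ with
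\[
\deg\cA+\Eq(\cA)\ge k\deg\cB_0+\Lambda\,\delta(\cA,\cB),\qquad\text{where }\Lambda=G/(32t).
\]
\end{lemma}

\begin{IEEEproof}
The two functions minimized below take values in a discrete set of nonnegative numbers, so their minima exist. Let $\cA'$ minimize $\deg\cA'+\frac G4\delta(\cA',\cA)$. By the triangle inequality, every curve $\cB$ satisfies $\deg\cB\ge\deg\cA'-\frac G4\delta(\cA',\cB)$.

Let $\epsilon_i$ be the distance between the curves $\cA'(x)$ and $\cA'(\zeta_ix)$. Their sum and their intersection are both at distance $\epsilon_i/2$ from $\cA'$. For this pair, the right side of~\eqref{eq:bez} is therefore at most $G\epsilon_i/4$. Hence $\Eq(\cA')\ge\frac{3G}4\sum_i\epsilon_i$. Also
\[
\Eq(\cA)\ge\frac{\Eq(\cA)}{16t}\ge\frac{\Eq(\cA')-2tG\,\delta(\cA,\cA')}{16t}\ge\Lambda\sum_i\epsilon_i-\frac G8\delta(\cA,\cA').
\]
Since $\deg\cA\ge\deg\cA'+\frac G4\delta(\cA,\cA')$, we obtain
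\begin{equation}\label{eq:reg}
\deg\cA+\Eq(\cA)\ge\deg\cA'+\Lambda\sum_i\epsilon_i+\Lambda\,\delta(\cA,\cA').
\end{equation}

Now minimize $\deg\cB+\frac\Lambda k\sum_{j=0}^{k-1}\delta(\cB,\cA'(\zeta^jx))$ over all curves $\cB$. This function is submodular, so its minimizers are closed under sums and there is a unique largest one. The function is invariant under $x\mapsto\zeta x$, and hence so is this minimizer $\cB$. By Galois descent, $\cB(x)=\cB_0(x^k)$, and then $\deg\cB=k\deg\cB_0$.

Every $\zeta^j$ is a product of distinct $\zeta_i$, so $\delta(\cA',\cA'(\zeta^jx))\le\sum_i\epsilon_i$. Comparing $\cB$ with $\cA'$ gives $\deg\cB+\Lambda\,\delta(\cB,\cA')\le\deg\cA'+\Lambda\sum_i\epsilon_i$. Combine this with~\eqref{eq:reg}.
\end{IEEEproof}

The last test makes a curve behave like the graph of a scalar polynomial $\pi$ plus a square-zero matrix. The square-zero part will carry the unknown matrices of~\eqref{eq:rho}.

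Let $\pi\in\F[x]$ have degree $\tau\ge2$, and put $m=2\tau-1$. A {\it sample} is a tuple of distinct points $(x_\infty,x_0,\dots,x_m)$ such that $\pi(x_m)=\pi(x_0)$ and no other two values of $\pi$ coincide.

\begin{lemma}\label{lem:sample}
For each sample there is a test $\Gamma$ on its points with the following properties, where $|\Gamma|$ and the integer $a\ge1$ depend only on $\tau$.
\begin{enumerate}
\item The graphs of $d\times d$ matrices $\pi(x_i)\Id+\left(\begin{smallmatrix}0&*\\0&0\end{smallmatrix}\right)$, with blocks of order $d/2$, have cost $ad$.
\item For a curve $\cA$, let $e$ be the average distance of its values over all pairs of the sample except $\{x_0,x_m\}$, and put $\Delta=c_\Gamma(\cA)-ae$. Then
\[
\Delta\ge0,\qquad\deg\cA\ge\tau e-32\tau\Delta,\qquad\delta(\cA(x_0),\cA(x_m))\le e/2+9\Delta.
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $\lambda_i$ be the image of $\pi(x_i)$ under the M\"obius map that sends $\pi(x_0),\pi(x_1),\pi(x_\infty)$ to $0,1,\infty$. Put $Z_i=Y_i-\lambda_i\Id$. Apply Lemma~\ref{lem:test} to all products $Z_iZ_j$, $2\le i,j\le m$, with $\mathcal P$ the set of all pairs except $\{0,m\}$.

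The matrices in the first claim lie in a commutative local ring whose maximal ideal $\mathfrak m$ has square zero. A M\"obius map over this ring makes their graphs a framed family with $Z_i\in\mathfrak m$. All products vanish, so the cost is $ad$.

For the second claim, take $\eta$ and the framed family from Lemma~\ref{lem:test}, and put $r'=\sum_{i,j}\rank Z_iZ_j$. Then $\Delta\ge\eta+r'$. Let $\Pi$ be a projection onto $V=\bigcap_i\ker Z_i$. The rank of $Z_j$ modulo $V$ is at most $r'$, so replacing each $Z_j$ by $\Pi Z_j$ moves each subspace by at most $r'$. In the new family every $Z_j$ vanishes on $V$ and has image in $V$. This family is within distance $4\eta+r'\le4\Delta$ of one equivalent to the values of $\cA$.

In the new family $Y_m^2=0$, so $\delta(U_0,U_m)\le d/2\le(e+\Delta)/2$. This gives the last inequality.

Let $\Gamma_{\rm RS}$ be the code of polynomials of degree less than $\tau$, evaluated at the $2\tau$ points other than $x_m$. For the lines spanned by $(1,\pi(x_i))$ we have $\red_{\Gamma_{\rm RS}}=0$. Indeed, if $\phi_2=\pi\phi_1$ at $2\tau$ points and both $\phi_i$ have degree less than $\tau$, then the equality holds identically and $\phi_1=\phi_2=0$. Both on $V\oplus V$ and modulo $V\oplus V$, the new family is a direct sum of copies of these lines. So it too has $\red_{\Gamma_{\rm RS}}=0$, and its cost is $\tau d\ge\tau e$. By~\eqref{eq:rr} and~\eqref{eq:lip}, we conclude that $\deg\cA\ge c_{\Gamma_{\rm RS}}(\cA)\ge\tau e-32\tau\Delta$.
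\end{IEEEproof}

\subsection{The construction of the code}

Replace each variable of $f_1,\dots,f_r$ by a sum of three new variables. This does not change $\rho$. By taking two of the three summands to be generic scalar matrices, we see that $\rho$ is now approached by framed families whose subspaces are pairwise complementary.

Let $s$ be the number of subspaces in such a family. Apply Lemma~\ref{lem:test} with $\mathcal P$ the set of all pairs, and call the resulting test and constant $\Gamma'$ and $a'$. Every family satisfies
\begin{equation}\label{eq:group}
c_{\Gamma'}(\cU)\ge(a'+\rho)\,e(\cU).
\end{equation}

\subsubsection{Positions and tests}
Put $\tau=p^s$ and $\pi(x)=x^\tau-x$, and let $\omega_1,\dots,\omega_s$ be a basis of $\F_\tau$ over $\F_p$. For a large even integer $\ell$, choose $z_1,\dots,z_\ell\in\F$ with distinct nonzero values $\pi(z_j)$. The points $z_j+\omega_i$ are called {\it positions}, and the $s$ positions with the same $j$ form a {\it group}. The polynomial $\pi$ is constant on each group.

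Let $\mu$ be the number of samples consisting of positions. Let $\Gamma_0$ be the direct sum of one copy of $\Gamma'$ on each group and the test of Lemma~\ref{lem:sample} on each of these samples.

\subsubsection{Parameters}
Choose $k$ prime to $p$ with $\mu/(128\tau)\le k\le\mu/(64\tau)$, and put $k'=\lfloor k/2\rfloor$ and $N=\ell sk'$. Each position will receive $k'$ servers. Let
\[
\psi_1=\frac{(s-1)k'}{N-1},\qquad\psi_2=\frac{(\ell-1)sk'}{N-1}.
\]
These are the fractions of server pairs at different positions of one group, and in different groups, respectively. Define
\begin{equation}\label{eq:gamma}
\gamma^*=\frac{k\tau+\mu a+\ell(a'+\rho)/2}{\psi_2+\psi_1/2},\qquad b=\gamma^*\psi_1-\ell(a'+\rho).
\end{equation}
Let $G$ be the least integer such that $\Lambda=G/(32t)\ge4|\Gamma_0|+2\gamma^*$ for every value of $\rho$ in $[0,r]$, and put $\sigma=|\Gamma_0|+2tG$.

As $\ell\to\infty$, uniformly in $\rho\in[0,r]$,
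\[
\mu=\Theta(\ell^{2\tau}),\quad k,\ |\Gamma_0|,\ \gamma^*=\Theta(\mu),\quad b=\Theta(\mu/\ell),\quad\sigma=O(\mu\log^2\ell),\quad N=\Theta(\mu\ell).
\]
Moreover, each position labels $O(\mu/\ell)$ coordinates of $\Gamma_0$. So we can compute an $\ell$ for which each position labels at most $k/2$ coordinates and, for all $\rho\in[0,r]$,
\begin{equation}\label{eq:par}
b\ge0,\qquad\mu\ge32\tau k+9b,\qquad N\ge32\sigma,\qquad N\ge4\gamma^*.
\end{equation}

\subsubsection{The code}
Each position $z$ has $k$ distinct $k$-th roots. Use $k'$ of them as evaluation points $\alpha_n$. Relabel the coordinates of $\Gamma_0$ that carry the label $z$ by distinct unused $k$-th roots of $z$. Add the $tG$ repetition tests of Lemma~\ref{lem:copy} on $2tG$ further distinct points. We obtain a test of length $\sigma$ with distinct labels.

Let $\cD$ be the MDS code given by Lemma~\ref{lem:mds}, and put $\cC=\cD^\perp$. The construction is effective, does not require the value of $\rho$, and takes place in a finite subfield of $\F$.

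\subsection{Proof of Theorem~\ref{thm:univ}}

We show that $\Clin(\cC)=R(\gamma^*)$. Since $1/R(\gamma^*)=\frac32+\frac{\gamma^*}{2(N-1)}$, the theorem then follows from~\eqref{eq:gamma}.

\subsubsection{Achievability}
Take a pairwise complementary framed family of dimension $d/2$ whose normalized total rank is $\rho'$, with $\rho'$ close to $\rho$. By choosing a common complement, write its $s$ subspaces as graphs of matrices $X_1,\dots,X_s$. The Moore matrix $(\omega_i^{p^j})$ is invertible, so there is an additive matrix polynomial $\beta(x)=\sum_{j=0}^{s-1}\beta_jx^{p^j}$ with $\beta(\omega_i)=X_i$. Let $\cB_0$ be the graph of
\[
\begin{pmatrix}\pi(x)\Id&\beta(x)\\0&\pi(x)\Id\end{pmatrix},
\]
and put $U_n=\cB_0(\alpha_n^k)$.

The curve $\cB_0$ has dimension $d$ and degree $\tau d$. Every sample test costs $ad$. Since $\beta$ is additive, the values of $\cB_0$ on each group are equivalent to the chosen family, so every group test costs $(a'+\rho')d/2$. The repetition tests cost nothing. By Lemma~\ref{lem:mds},
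\[
c_\cD(\cU)\le\big(k\tau+\mu a+\ell(a'+\rho')/2\big)d.
\]
Two servers are at distance $0$ if they have the same position, $d/2$ if they have different positions in one group, and $d$ otherwise. Hence $e(\cU)=(\psi_2+\psi_1/2)d$.

This arrangement is balanced. The first condition holds because $K=N/2$ and $\psi_2\ge1-1/\ell\ge3/4$. For the second, use two kinds of blocks: the servers of any half of the positions, and the servers of any half of the groups. The first kind separates all pairs at different positions equally often. The second separates only pairs in different groups, again equally often. Suitable multiplicities give the ratio $0:1:2$. Theorem~\ref{thm:ach}, with $\rho'\to\rho$, yields $\Clin(\cC)\ge R(\gamma^*)$.

\subsubsection{The converse for curves}
Let $\cB_0$ be any curve. Let $e_1$ be the average distance between its values at two positions of one group, and $e_2$ the average for positions in different groups. Averaging Lemma~\ref{lem:sample} over the samples gives a number $\Delta\ge0$ such that the sample tests cost $\mu(ae_2+\Delta)$ in total and
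\[
\deg\cB_0\ge\tau e_2-32\tau\Delta,\qquad e_1\le e_2/2+9\Delta.
\]
By~\eqref{eq:group}, the group tests cost at least $\ell(a'+\rho)e_1$. From~\eqref{eq:gamma} we have $k\tau+\mu a-\gamma^*\psi_2=b/2$. Using~\eqref{eq:par}, we obtain
\begin{equation}\label{eq:base}
k\deg\cB_0+c_{\Gamma_0}(\cB_0)-\gamma^*(\psi_1e_1+\psi_2e_2)\ \ge\ b\Big(\frac{e_2}2-e_1\Big)+(\mu-32\tau k)\Delta\ \ge\ 0,
\end{equation}
where $\Gamma_0$ carries its original labels.

\subsubsection{The converse for all arrangements}
Given $\cU$, take the curve $\cA$ of Lemma~\ref{lem:mds} and then the curve $\cB(x)=\cB_0(x^k)$ of Lemma~\ref{lem:copy}. Put $S=\sum_n\delta(U_n,\cA(\alpha_n))$ and $\epsilon=\delta(\cA,\cB)$. The relabelled test $\Gamma_0$ has cost $c_{\Gamma_0}(\cB_0)$ on $\cB$. The two lemmas, \eqref{eq:lip} and~\eqref{eq:base} give
\begin{align*}
c_\cD(\cU)&\ge k\deg\cB_0+c_{\Gamma_0}(\cB_0)+(\Lambda-4|\Gamma_0|)\,\epsilon+S/2\\
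&\ge\gamma^*\big(\psi_1e_1+\psi_2e_2+2\epsilon+2S/N\big)\ \ge\ \gamma^*e(\cU).
\end{align*}
The last step is the triangle inequality, because $\psi_1e_1+\psi_2e_2$ is the average distance of the subspaces $\cB(\alpha_n)$. Thus $\gamma(\cC)\ge\gamma^*$, and Theorem~\ref{thm:conv} completes the proof.\hfill\IEEEQED

\section{Irrational and undecidable capacities}\label{sec:cons}

\subsection{An irrational linear capacity}

Take a matrix variable $Y$, a $2\times3$ block matrix $\mathbf A$ of matrix variables and a $3\times2$ block matrix $\mathbf B$ of matrix variables. Let $Y_{(j)}$ be block diagonal with $j$ copies of $Y$, and put
\[
F_1=\diag(\Id,Y^2)-\mathbf AY_{(3)}\mathbf B,\qquad F_2=Y_{(2)}\mathbf AY_{(3)}-\mathbf AY_{(3)}^2.
\]

\begin{lemma}\label{lem:gold}
In every characteristic, the eleven polynomials given by $Y$ and the blocks of $F_1$ and $F_2$ have $\rho=\xi:=(3-\sqrt5)/2$.
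\end{lemma}

\begin{IEEEproof}
Let $r_i=\rank F_i$ and $a_j=\rank Y^j$, so that $a_0=d$. By telescoping, $Y_{(2)}^j\mathbf AY_{(3)}-\mathbf AY_{(3)}^{j+1}$ has rank at most $jr_2$. Multiplying $F_1$ on the left by $Y_{(2)}^j$ therefore gives
\[
a_j-3a_{j+1}+a_{j+2}\le r_1+jr_2\qquad(j\ge0).
\]
Multiply by $\xi^j$ and sum over $j$. Since $\xi^2-3\xi+1=0$, we get $d-a_1/\xi\le r_1/(1-\xi)+r_2$. Hence $a_1+r_1+r_2\ge\xi d$. The rank of a block matrix is at most the sum of the ranks of its blocks, so $\rho\ge\xi$.

Conversely, fix $h$. Put $m_h=1$, $m_j=0$ for $j>h$, and $m_j=3m_{j+1}-m_{j+2}$ for $1\le j<h$. By downward induction, $m_{j+1}\le\xi m_j$. Let $Y$ be nilpotent on a space $V$, with $m_j$ Jordan blocks of size $j$. Then $d=\sum_jjm_j\ge2^{h-1}$ and $\rank Y=\sum_jjm_{j+1}\le\xi d$.

By the recurrence, the $\F[Y]$-module $V\oplus Y^2V$ is the direct sum of $(YV)^3$ and one Jordan block of size $h$. Let $\mathbf A:V^3\to V^2$ be a linear extension of the resulting embedding of $(YV)^3$. Then $F_2=0$. The image of $\mathbf AY_{(3)}$ has codimension $h$ in that of $\diag(\Id,Y^2)$, so some $\mathbf B$ gives $\rank F_1\le h$. Thus $\rho\le\xi+4h/2^{h-1}$ for every $h$.
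\end{IEEEproof}

Combining Lemma~\ref{lem:gold} with Theorem~\ref{thm:univ} gives the following.

\begin{theorem}\label{thm:irr}
For every prime $p$, there is a linear MDS code of rate $1/2$ over a finite field of characteristic $p$ whose linear capacity, for two files and two colluding servers, lies in $\mathbb Q(\sqrt5)\setminus\mathbb Q$.
\end{theorem}

In particular, no scheme with a fixed download length has rate equal to the linear capacity of this code.

\subsection{Undecidability}

\begin{theorem}\label{thm:und}
Fix a prime $p$. No algorithm, given a generator matrix of an MDS code $\cC$ of rate $1/2$ over a finite field of characteristic $p$ and a rational number $R_0$, decides whether $\Clin(\cC)\ge R_0$ for two files and two colluding servers.
\end{theorem}

\begin{IEEEproof}
Kharlampovich~\cite{Khar} constructed a finitely presented solvable group with undecidable word problem. Introduce variables $X_i$ and $\bar X_i$ for its generators and their inverses. Given a nonempty word $w$, take the polynomials $X_i\bar X_i-1$ and $\bar X_iX_i-1$, the polynomials $u-1$ for the relators $u$, and
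\[
Y_1(w-1)Y_2+Y_3(w-1)Y_4-1.
\]

If $w=1$ in the group, these polynomials generate the unit ideal of the free algebra. Writing $1$ as a finite sum of two-sided multiples of them and taking ranks shows that $\rho>0$.

Suppose $w\ne1$. The group is amenable, so F\o lner sets give permutations of $d\to\infty$ points for which every relator moves $o(d)$ points and $w$ fixes $o(d)$ points. Use the permutation matrices and their inverses for $X_i$ and $\bar X_i$. Then $\rank(u-1)=o(d)$ for every relator. The rank of $w-1$ is $d$ minus the number of cycles of $w$, which is at least $d/2-o(d)$. So $Y_1,\dots,Y_4$ can be chosen to make the last polynomial have rank $o(d)$. Hence $\rho=0$.

For the output of Theorem~\ref{thm:univ}, we conclude that $\Clin(\cC)\ge1/A$ if and only if $w\ne1$.
\end{IEEEproof}

\section{Conclusion}

For two files and two colluding servers, the linear MDS-TPIR capacity depends on the storage code. GRS codes are the only codes that maximize it, and it has a closed form for typical codes of dimension or redundancy three. For general MDS codes it can be irrational, and its exact comparison with a rational number is undecidable. The following questions remain open.
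\begin{itemize}
\item The codes of Theorems~\ref{thm:irr} and~\ref{thm:und} are extremely long, and the term $B\rho$ is very small. Is there a short code with irrational linear capacity? Can $\Clin(\cC)$ be approximated to any prescribed accuracy?
\item What is the exact index of a typical code with $\min\{K,N-K\}\ge4$?
\item Our converse bounds use linearity over the field of the code. Do Theorems~\ref{thm:irr} and~\ref{thm:und} have analogues for arbitrary schemes?
\end{itemize}

\end{document}
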